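\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathcal{E}}
\renewcommand{\SS}{\mathscr{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Lipb}{{\rm Lip}_{\rm b}}
\newcommand{\UC}{{\rm UC}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
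\newcommand{\si}{\sigma}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\De}{\Delta}
\newcommand{\La}{\Lambda}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title[Discontinuous upper envelopes]{Discontinuous upper envelopes of Feller semigroups and sharp moduli for strong continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how fast a family of linear Feller semigroups must converge to the identity for its upper envelope to be strongly continuous. The semigroups satisfy the standing hypotheses of Nendel and R\"ockner, including a uniform exponential bound on Lipschitz constants, and they move each bounded Lipschitz function by $O(\om(h))$ in time $h$, uniformly over the family, with $\om$ concave. It is known that $\om(h)=h$ suffices. On the real line, we show that $\om$ suffices if and only if $\int_0^1\om(h)^2h^{-2}\,\dd h<\infty$. If the integral diverges, as it does for $\om(h)=\sqrt h$, we construct two semigroups whose envelope sends every function to its supremum at every positive time. On a separable Banach space, and for $\frac12<\theta<1$, the modulus $h^\theta$ suffices if and only if there is an equivalent $p$-uniformly smooth norm with $p>1/\theta$. The order $h$ can be relaxed at all if and only if the space is superreflexive. We also exhibit an envelope with a smooth orbit that lies in the domains of all generators and violates the Hamilton-Jacobi-Bellman equation.

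\smallskip
\noindent \emph{Key words:} Nisio semigroup, strong continuity, model uncertainty, Dini condition, superreflexive space

\smallskip
\noindent \emph{AMS 2020 Subject Classification:} 47H20; 47D07; 46B20; 60G53
\end{abstract}

\maketitle

\section{Introduction}

Suppose that several Markov models for one system are equally plausible, and that the worst case is computed by letting an adversary switch between them. If no single model moves the system far in a short time, one expects that switching cannot do so either. For Brownian motions with volatilities in a bounded interval, this is correct: each model moves a distance of order $\sqrt h$ in time $h$, and so does each controlled process. The value function therefore attains its initial datum continuously, which is the first step towards identifying it with a solution to the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
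 u'(t)=\sup_{\la\in\La}A_\la u(t),\qquad u(0)=u_0.
\end{equation}
Here, $A_\la$ is the generator of the model $\la$. We will see that the bound $\sqrt h$ alone does not justify this conclusion. There are two martingale models on the real line which obey this bound and do not increase Lipschitz constants, and between which the adversary can switch so as to get close to any given point in arbitrarily short time.

The value function is the least upper bound, or envelope, of the transition semigroups $S_\la$. Its construction goes back to Nisio \cite{Nisio} and was carried out for L\'evy processes by Denk et al.~\cite{dkn}. Both works rely on a dense common domain of the generators. Nendel and R\"ockner \cite{NR} showed that the envelope exists without any continuity in time. They need its strong continuity in order to solve \eqref{hjb}, and their criteria in terms of the given semigroups \cite[Propositions 3.5 and 3.6]{NR} require
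\begin{equation}\label{orderh}
 \sup_{\la\in\La}\|S_\la(h)u-u\|=O(h)
\end{equation}
for a dense set of functions $u$, or uniformly for suitable cut-off functions. Estimates of order $h$ are also the basis of the later theory of Lipschitz sets, cf.\ Blessing and Kupper \cite{BK} and Blessing et al.~\cite{BDKN},\cite{BJKL}. They amount to information on the generators, whereas a moment estimate gives, more cheaply, a bound of lower order for Lipschitz functions. For instance, in \cite[Example 6.1]{NR}, the criterion is invoked directly after a bound of order $\sqrt h$ has been derived. The conclusion there is correct, because \eqref{orderh} holds for smooth functions with compact support. It does, however, raise the question of how far the order in \eqref{orderh} can be lowered.

We work in the setting of \cite{NR}. Let $M$ be a separable metric space. A \emph{weight} is a bounded function $\ka\colon M\to(0,\infty)$, which we take to be uniformly continuous. We write $\|u\|_\ka:=\|\ka u\|_\infty$, $\|u\|_\Lip$ for the Lipschitz constant of $u$, $\Lipb$ for the space of bounded Lipschitz functions, and $\UC_\ka$ for its closure with respect to $\|\cdot\|_\ka$. For $\ka=1$, this is the space $\UC_{\rm b}$ of bounded uniformly continuous functions. A \emph{Feller semigroup} is a semigroup of continuous monotone maps on $\UC_\ka$ that preserve pointwise increasing limits within $\UC_\ka$. It is \emph{strongly continuous} if all orbits are $\|\cdot\|_\ka$-continuous. The families $(S_\la)_{\la\in\La}$ under consideration satisfy the two hypotheses of \cite{NR}:
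\begin{enumerate}
 \item[(A1)] Each $S_\la$ is a linear Feller semigroup which preserves constants.
 \item[(A2)] For some $\al,\be\geq0$ and all $\la\in\La$, $t\geq0$, and $u\in\Lipb$,
 \[
  \|S_\la(t)u\|_\ka\leq e^{\al t}\|u\|_\ka,\qquad \|S_\la(t)u\|_\Lip\leq e^{\be t}\|u\|_\Lip.
 \]
\end{enumerate}
With $\EE_hu:=\sup_\la S_\la(h)u$, the \emph{envelope} is the pointwise supremum
\[
 \SS(t)u:=\sup\big\{\EE_{h_1}\cdots\EE_{h_n}u\,\big|\,n\in\N,\ h_i\geq0,\ h_1+\dots+h_n=t\big\}.
\]
By \cite[Section 2]{NR}, $\SS$ is a Feller semigroup of sublinear operators. It dominates every $S_\la$, commutes with the addition of constants, and satisfies the estimates in (A2). By \cite[Lemma 3.2 and Remark 3.3]{NR}, it is strongly continuous as soon as $\|\SS(h)u-u\|_\ka\to0$ as $h\searrow0$ for all $u\in\Lipb$. In what follows, $X\neq\{0\}$ is a real separable Banach space with dual $X'$.

\begin{definition}\
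\begin{enumerate}
 \item[a)] A \emph{modulus} is a continuous, concave, nondecreasing function $\om\colon[0,1]\to[0,1]$ with $\om(0)=0$ and $\om(1)=1$. A family $(S_\la)_{\la\in\La}$ \emph{has modulus} $\om$ if, for each $u\in\Lipb$, there is a constant $L_u$ with
 \[
  \sup_{\la\in\La}\|S_\la(h)u-u\|_\ka\leq L_u\,\om(h)\quad\text{for all }h\in[0,1].
 \]
 \item[b)] A modulus $\om$ is \emph{admissible} for $X$ if, for every weight on $M=X$, every family with (A1), (A2), and modulus $\om$ has a strongly continuous envelope.
 \item[c)] Let $p\in(1,2]$. The space $X$ is \emph{$p$-smoothable} if there are an equivalent norm $|\cdot|$ and a constant $C$ with $|x+z|+|x-z|\leq2+C|z|^p$ whenever $|x|=1$ and $z\in X$.
\end{enumerate}
\end{definition}

By \cite[Proposition 3.5]{NR}, the modulus $\om(h)=h$ is always admissible. Our first main result (Theorem \ref{thm:line}) says that $\om$ is admissible for $\R$ if and only if
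\begin{equation}\label{dini}
 \int_0^1\frac{\om(h)^2}{h^2}\,\dd h<\infty.
\end{equation}
Whenever \eqref{dini} fails, two semigroups suffice for a counterexample, and their envelope is $\SS(t)u=\sup u$ for all $t>0$. This happens even for moduli of order $\sqrt{h/\log(1/h)}$, where both models are uniformly slower than Brownian motion. The discontinuity is pointwise, so that it persists in the mixed topology used in \cite{BDKN} and by Goldys et al.~\cite{GNR}.

Our second main result (Theorem \ref{thm:banach}) says that, for $\frac12<\theta<1$, the modulus $h^\theta$ is admissible for $X$ if and only if $X$ is $p$-smoothable for some $p>1/\theta$. Moreover, an admissible modulus with $\om(h)/h\to\infty$ as $h\searrow0$ exists if and only if $X$ is superreflexive. Here, the counterexamples are infinite families of compound Poisson semigroups. For $\theta\leq\frac12$ and $\dim X\geq2$, we obtain a counterexample after an equivalent renorming, and we do not classify the individual norms. All counterexamples use $\ka=1$, while the positive results allow any weight and assume nothing about the generators.

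Alternating two semigroups without a good common domain is a classical source of pathologies, see Chernoff \cite{Chernoff}, and Denk et al.~\cite{dknLp} showed that envelopes may fail to exist on $L^p$-spaces. We are not aware of an earlier threshold for the continuity of an envelope. Our construction combines two known devices. The first is to build a semigroup from nested projections, as Bendikov et al.~\cite{BGPW} do with averaging operators. The second is to shift the dyadic grid by one third, see, e.g., Mei \cite{Mei}. The positive results use (A2) as a curvature bound in the sense of Ollivier \cite{Ollivier}, in a dual form similar to that of M\"unch and Wojciechowski \cite{MW}. The key estimate is modelled on the local boundedness of monotone operators, cf.\ Rockafellar \cite{Rock}. The renorming argument follows the method of Pisier \cite{Pisier}.

The remaining sections are arranged in the following way. Section \ref{sec:constr} contains the construction on the real line. In Section \ref{sec:cont}, we prove that an integral condition on $\om$ implies strong continuity. Section \ref{sec:geom} derives smoothness of $X$ from admissibility. In Section \ref{sec:ex}, we treat Lebesgue spaces and give an example in which \eqref{hjb} fails.

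\section{Construction of a discontinuous envelope}\label{sec:constr}

In this section, $M=\R$, $\ka=1$, and $\La=\{0,1\}$. For $k\in\N_0$, let $\Pi_k^\la u$ be the piecewise affine interpolation of $u\in\UC_{\rm b}$ on the grid
\[
 G_k^\la:=\tfrac\la3+2^{-k}\Z.
\]
Thus, $(\Pi_k^\la u)(x)$ is the integral of $u$ with respect to the probability measure with mean $x$ on the grid points adjacent to $x$. These operators are monotone, preserve constants, and increase neither $\|\cdot\|_\infty$ nor $\|\cdot\|_\Lip$. Since the grids are nested, $\Pi_j^\la\Pi_k^\la=\Pi^\la_{j\wedge k}$.

Fix numbers $c_k\geq0$ with
\begin{equation}\label{div}
 \sum_{k=0}^\infty4^{-k}c_k=\infty.
\end{equation}
For $t>0$, let $N_t$ be an $\N_0$-valued random variable with $\P(N_t>k)=e^{-t(c_0+\dots+c_k)}$. We put $S_\la(0)u:=u$ and
\begin{equation}\label{pair}
 S_\la(t)u:=\sum_{k=0}^\infty\P(N_t=k)\,\Pi_k^\la u.
\end{equation}
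In words, the position is rounded to the grid $G_k^\la$ at rate $c_k$, without bias. Note that
\begin{equation}\label{weights}
 \P(N_h=k)\leq c_kh\quad\text{and}\quad\lim_{h\searrow0}h^{-1}\P(N_h=k)=c_k.
\end{equation}

\begin{lemma}\label{lem:pair}
 The families $S_0$ and $S_1$ are strongly continuous semigroups which satisfy {\rm(A1)} and {\rm(A2)} with $\al=\be=0$.
\end{lemma}

\begin{proof}
 The minimum of independent copies of $N_s$ and $N_t$ has the law of $N_{s+t}$, which gives the semigroup property. The other parts of (A1) and (A2) are inherited from the $\Pi_k^\la$, using monotone convergence for increasing limits. Strong continuity follows from \eqref{weights} and the fact that $\|\Pi_k^\la u-u\|_\infty\to0$ as $k\to\infty$.
\end{proof}

Each model is slow because it gets trapped on its own grids. The next lemma uses that, at every scale, the traps of one model are far from those of the other.

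\begin{lemma}\label{lem:liouville}
 Let $v\in\UC_{\rm b}$ and $L\geq0$ with $S_\la(h)v\leq v+Lh$ for all $h\geq0$ and $\la\in\{0,1\}$. Then, $v$ is constant.
\end{lemma}

\begin{proof}
 As $v$ is bounded, it suffices to show that it is concave. Otherwise, there are $a<b$ and an affine function $l$ such that $v-l$ vanishes at $a$ and $b$ and is negative somewhere in between. For small $\ep>0$, the function $z\mapsto v(z)-l(z)-\ep(z-a)(z-b)$ then attains its minimum over $[a,b]$ at an interior point $x$. Hence, for some $\xi\in\R$ and $m\in\N$,
 \[
  v(z)\geq v(x)+\xi(z-x)+\ep(z-x)^2\quad\text{if }|z-x|\leq2^{-m}.
 \]
 Let $k\geq m$, and let $[x^-,x^+]$ be a cell of $G_k^\la$ containing $x$. Then,
 \[
  (\Pi_k^\la v)(x)-v(x)\geq\ep(x-x^-)(x^+-x)\geq\ep\,2^{-k-1}\operatorname{dist}(x,G_k^\la).
 \]
 Since $2^k/3$ has distance $1/3$ from $\Z$, the distances from $x$ to $G_k^0$ and $G_k^1$ add up to at least $2^{-k}/3$. By \eqref{weights} and Fatou's lemma,
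 \begin{align*}
  2L&\geq\liminf_{h\searrow0}\sum_{\la\in\{0,1\}}\frac{(S_\la(h)v)(x)-v(x)}h\\
  &\geq-4\|v\|_\infty\sum_{k<m}c_k+\frac\ep6\sum_{k\geq m}4^{-k}c_k,
 \end{align*}
 which contradicts \eqref{div}.
\end{proof}

\begin{proposition}\label{prop:collapse}
 The envelope of $(S_0,S_1)$ satisfies $\SS(t)u=\sup_{x\in\R}u(x)$ for all $t>0$ and $u\in\UC_{\rm b}$.
\end{proposition}

\begin{proof}
 By density, we may assume that $u\in\Lipb$. The map $t\mapsto(\SS(t)u)(x)$ is the supremum of the continuous maps $t\mapsto(\EE_{th_1}\cdots\EE_{th_n}u)(x)$ with $\sum_ih_i=1$, so it is measurable. For $0\leq a<b$, the pointwise integral $v:=\int_a^b\SS(t)u\,\dd t$ belongs to $\Lipb$ and satisfies
 \[
  S_\la(h)v\leq\int_a^b\SS(t+h)u\,\dd t\leq v+2h\|u\|_\infty.
 \]
 By Lemma \ref{lem:liouville}, $v$ is constant. Since $a$ and $b$ are arbitrary, for almost every $t$, the function $\SS(t)u$ is constant on the rationals, and thus on $\R$. Choose such times $t_n\searrow0$. For $t>t_n$, the semigroup property yields
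 \[
  \sup u\geq\SS(t)u=\SS(t_n)u\geq\sup S_0(t_n)u,
 \]
 and the right-hand side converges to $\sup u$.
\end{proof}

It remains to adapt the rates to a given modulus $\om$. Let $a\in\{2,4\}$ and $\tau_0:=1$, and define $\tau_k$ by $\om(\tau_k)=a^{-k}$ for $k\geq1$. By concavity, $\om(h)/h$ is nonincreasing, so that the slopes $s_k:=\om(\tau_k)/\tau_k$ are nondecreasing. With $s_{-1}:=0$, we set
\begin{equation}\label{rates}
 c_k:=a^k(s_k-s_{k-1})\in[0,1/\tau_k].
\end{equation}

\begin{lemma}\label{lem:rates}
 The rates \eqref{rates} have the following properties.
 \begin{enumerate}
  \item[a)] If $\tau_{m+1}<h\leq\tau_m$, then $\sum_{k\leq m}a^{-k}c_kh\leq\om(h)$ and $a^{-m-1}\leq\om(h)$.
  \item[b)] If $\om(h)/h\to\infty$ as $h\searrow0$, then $\sum_ka^{-k}c_k=\infty$.
  \item[c)] If $p>1$ and $\int_0^1\om(h)^ph^{-2}\,\dd h=\infty$, then $\sum_ka^{-kp}c_k=\infty$.
 \end{enumerate}
\end{lemma}

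\begin{proof}
 Parts a) and b) follow from the identity $\sum_{k\leq m}a^{-k}c_k=s_m$ and the monotonicity of $\om(h)$ and $\om(h)/h$. The same identity gives
 \[
  \int_0^1\frac{\om(h)^p}{h^2}\,\dd h\leq\sum_{m\geq0}\frac{a^{-mp}}{\tau_{m+1}}=a^p\sum_{m\geq1}a^{-m(p-1)}s_m\leq\frac{a^p}{1-a^{1-p}}\sum_{k\geq0}a^{-kp}c_k.\qedhere
 \]
\end{proof}

Let $\Lipb^1$ be the space of differentiable $u\in\Lipb$ with $u'\in\Lipb$.

\begin{theorem}\label{thm:pair}
 Let $\om$ be a modulus. In each of the following cases, there are two strongly continuous semigroups on $\UC_{\rm b}(\R)$ which satisfy {\rm(A1)}, {\rm(A2)} with $\al=\be=0$, and the stated estimate for all $h\in[0,1]$, and whose envelope is $\SS(t)u=\sup u$ for all $t>0$.
 \begin{enumerate}
  \item[a)] If \eqref{dini} fails: $\|S_\la(h)u-u\|_\infty\leq\om(h)\|u\|_\Lip$ for all $u\in\Lipb$.
  \item[b)] If $\om(h)/h\to\infty$: $\|S_\la(h)u-u\|_\infty\leq\om(h)\|u'\|_\Lip$ for all $u\in\Lipb^1$.
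 \end{enumerate}
\end{theorem}

\begin{proof}
 Use \eqref{rates} with $a=2$ in case a) and $a=4$ in case b). Then, \eqref{div} holds by Lemma \ref{lem:rates} c) and b), respectively, so that Lemma \ref{lem:pair} and Proposition \ref{prop:collapse} apply. By \eqref{weights} and Lemma \ref{lem:rates} a), $\E(a^{-N_h})\leq2\om(h)$. The estimates now follow from $\|\Pi_k^\la u-u\|_\infty\leq\frac122^{-k}\|u\|_\Lip$ and $\|\Pi_k^\la u-u\|_\infty\leq\frac184^{-k}\|u'\|_\Lip$.
\end{proof}

\begin{remark}\label{rem:pair}\
 \begin{enumerate}
  \item[a)] The space $\Lipb^1$ is dense in $\UC_{\rm b}$ and contains all translates of a smooth cut-off function. By part b) of the theorem, the factor $h$ in \cite[Propositions 3.5 and 3.6]{NR} can therefore not be replaced by any modulus with $\om(h)/h\to\infty$, even for two semigroups on $\R$. This is why we ask for a bound on all of $\Lipb$.
  \item[b)] The grids are $1$-periodic, so the same examples exist on the compact space $\R/\Z$.
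  \item[c)] Write $X=\R\oplus Y$ with a closed hyperplane $Y$, and use the equivalent norm $|x|+\|y\|$. For this norm, the Lipschitz constant of a function is the larger of its two partial Lipschitz constants. Letting \eqref{pair} act on the first variable, we see that no modulus violating \eqref{dini} is admissible for this norm.
 \end{enumerate}
\end{remark}

\section{Strong continuity}\label{sec:cont}

In this section, $M=X$ is $p$-smoothable, $\ka$ is a weight, and $(S_\la)_{\la\in\La}$ is a family with (A1), (A2), and modulus $\om$. Lipschitz constants, distances, and the closed balls $B(x,r)$ refer to the given norm $\|\cdot\|$, which need not be smooth. We say that $\ell\in X'$ \emph{norms} $x$ if $\|\ell\|=1$ and $\ell(x)=\|x\|$.

We scale the smooth norm so that $\|\cdot\|\leq|\cdot|\leq K\|\cdot\|$. For $x\neq0$, choose $g_x\in X'$ with $g_x\leq|\cdot|$ and $g_x(x)=|x|$. Then, $1\leq\|g_x\|\leq K$ and, since $|x-z|\geq|x|-g_x(z)$,
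\begin{equation}\label{smooth}
 |x+z|\leq|x|+g_x(z)+C|x|^{1-p}\|z\|^p\quad\text{for all }z\in X.
\end{equation}
Let $\chi$ be smooth and nondecreasing with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. For $\rho\in(0,1]$, the function $\ph_\rho:=\chi(|\cdot|/\rho)$ vanishes at $0$ and equals $1$ outside $B(0,\rho)$. There is a constant $C_\rho$ such that each $x\in X$ admits $\ell\in X'$ with $\|\ell\|\leq C_\rho$ and
\begin{equation}\label{bump}
 \ph_\rho(x+z)\leq\ph_\rho(x)+\ell(z)+C_\rho\|z\|^p\quad\text{if }\|z\|\leq1.
\end{equation}
For $|x|\leq\rho/4$, this holds with $\ell=0$. Otherwise, it follows from \eqref{smooth} and Taylor's formula for $\chi$.

By (A1) and the Daniell-Stone theorem, there are Borel probability measures $\mu_x^{\la,h}$ with
\[
 (S_\la(h)u)(x)=\int u(x+z)\,\mu_x^{\la,h}(\dd z)\quad\text{for }u\in\Lipb.
\]
By the monotone class theorem, this formula extends $S_\la$ to a Markov semigroup on the bounded or nonnegative Borel functions. Approximating $1/\ka$ from below by nonnegative functions in $\Lipb$, we obtain from (A2) that
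\begin{equation}\label{lyap}
 S_\la(h)(1/\ka)\leq e^{\al h}/\ka.
\end{equation}
By the uniform boundedness principle, the operators $(S_\la(h)-I)/\om(h)$, $0<h\leq1$, are uniformly bounded from $(\Lipb,\|\cdot\|_\infty+\|\cdot\|_\Lip)$ to $\UC_\ka$. Applying them to $\|\cdot-x\|\wedge1$ gives $L>0$ with
\begin{equation}\label{moment}
 \int(\|z\|\wedge1)\,\mu_x^{\la,h}(\dd z)\leq\frac{L\om(h)}{\ka(x)}\quad\text{for all }\la\in\La,\ x\in X,\ h\in[0,1].
\end{equation}
Our goal is to improve this to bounds of order $h$ for the drift and for the jumps above any given size. The first lemma will provide such bounds on average.

\begin{lemma}\label{lem:occ}
 Let $\la\in\La$, $0<h\leq t\leq1$, $\ep\in(0,1]$, and $a\in X$ with $8e^\al L\om(t)\leq\ep\ka(a)$. Then, there is a probability measure $\nu$ on $B(a,\ep)$ such that, for all bounded Borel functions $u$,
 \[
  \bigg|\int\big(S_\la(h)u-u\big)\,\dd\nu\bigg|\leq8\|u\|_\infty\frac ht.
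 \]
\end{lemma}

\begin{proof}
 Let $(Y_k)$ be the Markov chain with transition operator $S_\la(h)$ and $Y_0=a$. Let $n:=\lfloor t/h\rfloor$, and let $\si$ be the minimum of $n$ and the exit time from $B(a,\ep)$. We argue as in Ottaviani's inequality. If $\si<n$, then $\|Y_n-a\|>\ep/2$ or $\|Y_n-Y_\si\|>\ep/2$. By \eqref{lyap}, $e^{-\al kh}/\ka(Y_k)$ is a supermartingale. Hence, \eqref{moment} and the strong Markov property give
 \[
  \P(\si<n)\leq\frac{2L\om(t)}\ep\bigg(\frac1{\ka(a)}+\E\frac1{\ka(Y_\si)}\bigg)\leq\frac{4e^\al L\om(t)}{\ep\ka(a)}\leq\frac12.
 \]
 Thus, $\E\si\geq n/2\geq t/(4h)$. For $\nu(A):=\E\big(\sum_{k<\si}1_A(Y_k)\big)/\E\si$, the integral in question equals $\big(\E u(Y_\si)-u(a)\big)/\E\si$.
\end{proof}

To pass from averages to individual points, we need two geometric facts. The second one is a simple instance of the affine approximation of Lipschitz functions, cf.\ Bates et al.~\cite{BJLPS}. Let $D:=\{x\in X\,|\,|x|\leq1\}\subset B(0,1)$.

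\begin{lemma}\label{lem:geo}
 There are $s\in(0,1]$ and $\eta\in(0,\frac1{10}]$ with the following properties.
 \begin{enumerate}
  \item[a)] If $\operatorname{dist}(a,D)\leq\eta$, there is $g\in X'$ with $\|g\|=1$ such that $y-sv\in D$ whenever $y\in B(a,\eta)$, $\|v\|=1$, and $g(v)\geq\frac1{10}$.
  \item[b)] For every $\zeta>0$, there is $\ep\in(0,\frac\eta{16}]$ such that, for every unit vector $e$, there are $v\in B(\frac\eta2e,\frac\eta{16})$ and a functional $\ell_0$ norming $v$ with $\|\ell-\ell_0\|\leq\zeta$ for all $\ell$ that norm a point of $B(v,\ep)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 a) If $|a|\leq\frac12$, any $g$ will do, provided that $K(s+\eta)\leq\frac12$. Otherwise, let $g:=g_a/\|g_a\|$. By \eqref{smooth}, $|y-sv|\leq1+2K\eta-\frac s{10}+Cs^p$. This is at most $1$ if first $s$ and then $\eta$ are chosen small enough.

 b) Let $G(x):=(\|x\|\wedge1)-2\ph_{\eta/16}(x-\frac\eta2e)$, and choose $v$ with $G(v)\geq\sup G-\ep^p$. Since $\sup G>0$ and $G\leq-1$ outside $B(\frac\eta2e,\frac\eta{16})$, the point $v$ lies in this ball. For $\|z\|\leq2\ep$, the choice of $v$ and \eqref{bump} yield $\|v+z\|+\|v-z\|-2\|v\|\leq C\ep^p$, with $C$ independent of $e$ and $\ep$. If $\ell_0$ norms $v$, it follows that $\|\cdot\|\leq\ell_0+C\ep^p$ on $B(v,2\ep)$. If $\ell$ norms $v'\in B(v,\ep)$ and $\|z\|\leq\ep$, then
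 \[
  \ell(z)\leq\|v'+z\|-\|v'\|\leq\ell_0(z)+C\ep^p.
 \]
 Thus, $\|\ell-\ell_0\|\leq C\ep^{p-1}$, which is at most $\zeta$ for small $\ep$.
\end{proof}

\begin{proposition}\label{prop:key}
 There are $\de>0$ and $C\geq1$, depending only on $X$, $\al$, $\be$, and $L$, such that
 \[
  \frac1r\bigg\|\int_{\|z\|\leq r}z\,\mu_{x_0}^{\la,h}(\dd z)\bigg\|+\mu_{x_0}^{\la,h}\big(\|z\|>r\big)\leq C\,\frac ht
 \]
 for all $\la\in\La$, $x_0\in X$, and $h,t,r\in(0,1]$ with $\om(t)\leq\de r\inf_{B(x_0,2r)}\ka$.
\end{proposition}

\begin{proof}
 Take $s$, $\eta$, and $\ep$ from Lemma \ref{lem:geo} with $\zeta:=1/1320$, and let $\de:=\ep/(8e^\al L)$. The left-hand side is at most $1$, so we may assume that $\tau:=h/t\leq1$. We change coordinates by $x\mapsto x_0+rx$. In the new coordinates, let $\mu_x$ be the law of the increment from $x$ under $S_\la(h)$, and let $(\De u)(x):=\int\big(u(x+z)-u(x)\big)\,\mu_x(\dd z)$. By (A2) and Lemma \ref{lem:occ}, respectively, the following statements hold.
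 \begin{enumerate}
  \item[(i)] If $w\in\Lipb$, $\|w\|_\Lip\leq1$, and $w(x)-w(y)=\|x-y\|\leq1$, then $(\De w)(x)-(\De w)(y)\leq e^{\be h}-1\leq C\tau$.
  \item[(ii)] For each $a\in B(0,2)$, there is a probability measure $\nu_a$ on $B(a,\ep)$ with $|\int\De u\,\dd\nu_a|\leq8\tau\|u\|_\infty$ for all bounded Borel functions $u$.
 \end{enumerate}
 Define
 \[
  b(x):=\int_{\|z\|\leq1}z\,\mu_x(\dd z),\quad N(x):=\mu_x(\|z\|>1),\quad N'(x):=\mu_x(\|z\|>\tfrac15),
 \]
 and $H:=\sup_{x\in D}\big(\|b(x)\|+N(x)\big)\leq1$. It suffices to show that $H\leq C\tau$.

 \emph{Step 1.} For $\ell\in X'$ with $\|\ell\|=1$, let $\ell^a$ be the function $\ell(\cdot-a)$ truncated at $\pm2$. Then,
 \begin{equation}\label{trunc}
  \big|(\De\ell^a)(y)-\ell(b(y))\big|\leq4N(y)\quad\text{if }\|y-a\|\leq1.
 \end{equation}
 Moreover, $N\leq N'\leq\De1_{X\setminus B(a,\ep)}$ on $B(a,\ep)$, since $2\ep\leq\frac15$. By (ii),
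 \begin{equation}\label{avg}
  \int N'\,\dd\nu_a+\bigg\|\int b\,\dd\nu_a\bigg\|\leq C\tau\quad\text{for all }a\in B(0,2).
 \end{equation}

 \emph{Step 2.} We claim that
 \begin{equation}\label{absavg}
  \int\|b\|\,\dd\nu_a\leq132H+C\tau\quad\text{if }\operatorname{dist}(a,D)\leq\eta.
 \end{equation}
 Take $g$ from Lemma \ref{lem:geo} a) and $f\in X$ with $\|f\|\leq\frac13$ and $g(f)=\frac14$. Let $y\in B(a,\ep)$, and write $b(y)=\|b(y)\|e$ with $\|e\|=1$. Suppose first that $g(e)\geq-\frac1{10}$. Then, $v:=(e+f)/\|e+f\|$ satisfies $g(v)\geq\frac9{80}$, so that $x:=y-sv\in D$. If $\ell$ norms $v$, then $\ell(e)\geq\|e+f\|-\|f\|\geq\frac13$. We apply (i) to $w=\ell^x$ and the pair $(y,x)$. Together with \eqref{trunc}, this gives
 \[
  \tfrac13\|b(y)\|\leq\ell(b(x))+4N(x)+4N(y)+C\tau\leq4H+4N(y)+C\tau.
 \]
 Consequently,
 \[
  \|b(y)\|+10\,g(b(y))\leq132H+132N(y)+C\tau.
 \]
 The last inequality also holds if $g(e)<-\frac1{10}$, since its left-hand side is then nonpositive. Integrating it and using \eqref{avg} proves \eqref{absavg}.

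 \emph{Step 3.} Let $x\in D$, and write $b(x)=\|b(x)\|e$ with $\|e\|=1$. Take $v$ and $\ell_0$ from Lemma \ref{lem:geo} b), and put $a:=x-v$, so that $\operatorname{dist}(a,D)\leq\eta$. Let $y\in B(a,\ep)$, and let $\ell$ norm $x-y$. Then, $\|\ell-\ell_0\|\leq\zeta$. Since $\|x-y-\frac\eta2e\|\leq\frac\eta8$, we also have $\|x-y\|\leq\frac15$ and $\ell(e)\geq\frac12$. Define
 \[
  w(x+z):=\min\big\{1,\max\{\ell(z),\|z\|-\tfrac45\}\big\}\quad\text{for }z\in X.
 \]
 This function is $1$-Lipschitz with values in $[-\frac25,1]$. Furthermore, $w(x+z)$ equals $\ell(z)$ for $\|z\|\leq\frac25$, is at least $\ell(z)$ for $\|z\|\leq1$, and is at least $\frac15$ for $\|z\|>1$. Therefore, $w(x)-w(y)=\|x-y\|$ and
 \[
  (\De w)(x)\geq\ell(b(x))+\tfrac15N(x),\qquad(\De w)(y)\leq\ell(b(y))+3N'(y).
 \]
 By (i), it follows that
 \[
  \tfrac15\big(\|b(x)\|+N(x)\big)\leq\ell_0(b(y))+\zeta\|b(y)\|+3N'(y)+C\tau
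 \]
 for all $y\in B(a,\ep)$. By \eqref{avg} and \eqref{absavg}, the $\nu_a$-integral of the right-hand side is at most $H/10+C\tau$. The supremum over $x\in D$ yields $H/5\leq H/10+C\tau$, as desired.
\end{proof}

\begin{theorem}\label{thm:suff}
 Let $p\in(1,2]$ and $X$ be $p$-smoothable. Then, every modulus with
 \begin{equation}\label{dinip}
  \int_0^1\frac{\om(h)^p}{h^2}\,\dd h<\infty
 \end{equation}
 is admissible for $X$.
\end{theorem}

\begin{proof}
 Let $c>0$, and let $\rho\in(0,1]$ be so small that $|\ka(x)-\ka(y)|\leq c$ for $\|x-y\|\leq3\rho$. Choose $t_0\in(0,\frac12]$ with $\om(t_0)\leq\de c\rho$, and put $t_j:=2^{-j}t_0$ and $r_j:=\om(t_j)/(\de c)\leq\rho$. Let $\ka(x_0)\geq2c$ and $x\in B(x_0,\rho)$. Then, $\ka\geq c$ on $B(x,2\rho)$, so that Proposition \ref{prop:key} applies at $x$ with each pair $(t_j,r_j)$. In particular, for $h\in(0,1]$,
 \[
  \int_{\|z\|\leq r_0}\|z\|^p\,\mu_x^{\la,h}(\dd z)\leq Ch\sum_{j\geq0}\frac{r_j^p}{t_{j+1}}\leq\frac{4Ch}{(\de c)^p}\sum_{j\geq0}\int_{t_j}^{2t_j}\frac{\om(t)^p}{t^2}\,\dd t,
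 \]
 and the last sum is finite. Let $\ph:=\ph_\rho(\cdot-x_0)$. Combining this estimate with \eqref{bump} and with Proposition \ref{prop:key} for $(t_0,r_0)$, we find a constant $C'$, independent of $\la$, $h$, and $x_0$, such that $S_\la(h)\ph\leq\ph+C'h$ on $B(x_0,\rho)$. Outside this ball, the inequality is trivial, since $\ph$ is maximal there. Iterating it gives $\SS(t)\ph\leq\ph+C't$ for $t\leq1$.

 Let $u\in\Lipb$. From $|u-u(x_0)|\leq\rho\|u\|_\Lip+2\|u\|_\infty\ph$ and $\ph(x_0)=0$, we obtain
 \[
  \big|(\SS(t)u)(x_0)-u(x_0)\big|\leq\rho\|u\|_\Lip+2\|u\|_\infty C't.
 \]
 At points with $\ka(x_0)<2c$, we bound the left-hand side by $2\|u\|_\infty$ instead. Hence,
 \[
  \limsup_{t\searrow0}\|\SS(t)u-u\|_\ka\leq\rho\|\ka\|_\infty\|u\|_\Lip+4c\|u\|_\infty.
 \]
 Letting $\rho\searrow0$ and then $c\searrow0$ completes the proof.
\end{proof}

Together with Theorem \ref{thm:pair} a) and Remark \ref{rem:pair} c), the case $p=2$ gives our first main result.

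\begin{theorem}\label{thm:line}
 A modulus $\om$ is admissible for $\R$ if and only if it satisfies \eqref{dini}. More generally, if $X$ is $2$-smoothable, then \eqref{dini} holds if and only if $\om$ is admissible for every equivalent norm on $X$. Both statements remain true if only families of two semigroups are considered.
\end{theorem}

\section{Connection to the geometry of Banach spaces}\label{sec:geom}

We now show that the smoothness assumed in Theorem \ref{thm:suff} is necessary. Let $X$ be arbitrary and $\ka=1$. A \emph{dyadic martingale} is a finite sequence $W_j=\sum_{i\leq j}\ep_iv_i$, where the $\ep_i$ are independent symmetric signs and $v_i\in X$ is a function of $\ep_1,\dots,\ep_{i-1}$. For $m\in\N$, let
\[
 \ga_m:=\sup\big\{\E\|W_m\|\,\big|\,W\text{ is a dyadic martingale with all }\|v_i\|\leq1\big\}.
\]
Recall that $X$ has \emph{cotype} $s<\infty$ if $(\sum_k\|x_k\|^s)^{1/s}\leq C\,\E\|\sum_k\ep_kx_k\|$ for all finite sequences in $X$. We use the following results of Pisier \cite{Pisier}: $X$ is superreflexive if and only if it is $p$-smoothable for some $p>1$, and in this case it has finite cotype.

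For an adapted sequence $(Z_i)_{i=0}^n$ and $R>0$, let $\si_0:=0$, and let $\si_j$ be the first $i>\si_{j-1}$ with $\|Z_i-Z_{\si_{j-1}}\|>R$, or $\si_j:=n$ if there is none. We call the nonempty intervals $(\si_{j-1},\si_j]$ the \emph{$R$-blocks} of $Z$. If the increments of $Z$ have norm at most $1$, then $Z$ moves by at most $R+1$ over each block.

A \emph{rate vector} is a family $c=(c_k)_{k\in J}$ of numbers $c_k\geq1$ with a finite nonempty set $J\subset\N$. For $v=(v_k)_{k\in J}\subset X$ with $\|v_k\|\leq2^{-k}$, let
\[
 (A_{c,v}u)(x):=\sum_{k\in J}c_k\bigg(\frac{u(x+v_k)+u(x-v_k)}2-u(x)\bigg).
\]
The compound Poisson semigroup $(e^{tA_{c,v}})_{t\geq0}$ satisfies (A1) and (A2) with $\al=\be=0$. At time $h$, a simple symmetric random walk with jump rate $c_k$ has first absolute moment at most $\min\{c_kh,\sqrt{c_kh}\}$. Hence,
\begin{equation}\label{levymod}
 \|e^{hA_{c,v}}u-u\|_\infty\leq\|u\|_\Lip\sum_{k\in J}2^{-k}\min\big\{c_kh,\sqrt{c_kh}\big\}.
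\end{equation}
For a set $\mathcal C$ of rate vectors, let $\La(\mathcal C)$ be the family of all these semigroups with $c\in\mathcal C$ and arbitrary $v$.

\begin{lemma}\label{lem:mart}
 Assume that the envelope of $\La(\mathcal C)$ is strongly continuous. Then, $\max_{k\in J}2^{-k}\ga_{\lfloor c_k\rfloor}$ is bounded over $c\in\mathcal C$. If $X$ has cotype $s<\infty$, so is $\sum_{k\in J}(2^{-k}\ga_{\lfloor c_k\rfloor})^s$.
\end{lemma}

\begin{proof}
 Let $u:=\|\cdot\|\wedge1$. Choose $t>0$ with $\|\SS(h)u-u\|_\infty\leq\frac14$ for $h\leq t$, and put $\psi:=\frac1t\int_0^t\SS(h)u\,\dd h$. Then, $\psi\geq0$, $\psi(0)\leq\frac14$, and $\psi\geq\frac34$ outside $B(0,1)$. Moreover, $e^{hA_{c,v}}\psi\leq\psi+h/t$, so that $A_{c,v}\psi\leq1/t$ for all $c\in\mathcal C$ and all $v$.

 Fix $c\in\mathcal C$, and let $Q:=\sum_kc_k$, $n:=\lceil8Q\rceil$, and $m_k:=\lfloor c_k\rfloor$. Let $W^k$, $k\in J$, be independent dyadic martingales with increments of norm at most $1$, where $W^k$ is kept constant after $m_k$ steps. At each time $i=1,\dots,n$, we independently select one index, taking $k$ with probability $c_k/Q$, and let $W^k$ make its next step. If $n_k(i)$ counts the selections of $k$ up to time $i$, we put
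 \[
  Z_i:=\sum_{k\in J}2^{-k}W^k_{n_k(i)}.
 \]
 Given the past, the next step of $Z$ has the transition operator $I+A_{c,v}/Q$ for some $v$. By translation invariance, $\psi(Z_i-y)-i/(tQ)$ is therefore a supermartingale for each $y\in X$. Optional stopping on the $1$-blocks of $Z$ gives
 \[
  \E\sum_j\big(\psi(Z_{\si_j}-Z_{\si_{j-1}})-\psi(0)\big)\leq\frac n{tQ}\leq\frac9t.
 \]
 The last block contributes at least $-\frac14$, and every other block at least $\frac12$. Thus, the expected number of blocks is bounded, and $\E\|Z_n\|\leq C$, where $C$ depends only on $t$.

 Let $\xi_k:=2^{-k}W^k_{n_k(n)}$. As $W^k$ may be replaced by $-W^k$, we have $\E\|\sum_k\pm\xi_k\|\leq C$ for all choices of signs. This implies $\E\|\xi_k\|\leq C$. If $X$ has cotype $s$, averaging over the signs also bounds
 \[
  \Big(\sum_k(\E\|\xi_k\|)^s\Big)^{1/s}\leq\E\Big(\sum_k\|\xi_k\|^s\Big)^{1/s}
 \]
 independently of $c$ and the $W^k$. Finally, $n_k(n)$ is binomial with mean at least $8c_k$, so that $\P(n_k(n)\geq m_k)\geq\frac12$ by Chebyshev's inequality. By independence, $\E\|\xi_k\|\geq2^{-k-1}\E\|W^k_{m_k}\|$, and it remains to take the supremum over the $W^k$.
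\end{proof}

The next lemma is a version of Pisier's self-improvement and renorming arguments \cite{Pisier}. We include a proof for the normalization used here.

\begin{lemma}\label{lem:renorm}
 Let $1\leq p<2$ and $\liminf_{m\to\infty}m^{-1/p}\ga_m=0$. Then, $X$ is $r$-smoothable for some $r>p$.
\end{lemma}

\begin{proof}
 Choose $m\geq4$ and $q\in(p,2)$ such that $R:=4\ga_m$ satisfies $R+1\leq(m/2)^{1/q}$. We consider martingales $(Z_i)_{i=0}^n$ with $Z_0=0$ on finite probability spaces. If $\|Z_i-Z_{i-1}\|\leq a_i$ for a predictable sequence $(a_i)$ with values in $\{0,1\}$, we call $T:=a_1+\dots+a_n$ a \emph{counter} for $Z$, and the times $i$ with $a_i=1$ \emph{active}.

 \emph{Step 1.} If $T\leq m$, then $\E\|Z_n\|\leq2\ga_m$. Indeed, let $F_0:=\|\cdot\|$ and
 \[
  F_{j+1}(x):=\sup_{\|v\|\leq2}\tfrac12\big(F_j(x+v)+F_j(x-v)\big).
 \]
 These functions are convex and increase with $j$, and $F_m(0)=2\ga_m$. If $\xi$ is centered with $\|\xi\|\leq1$ and $\xi'$ is an independent copy, then $\E F_j(x+\xi)\leq\E F_j(x+\xi-\xi')\leq F_{j+1}(x)$. Hence, $F_{m-a_1-\dots-a_i}(Z_i)$ is a supermartingale, which proves the claim.

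 \emph{Step 2.} For any counter $T$,
 \begin{equation}\label{counter}
  \E\|Z_n\|\leq C(1+\E T)^{1/q}.
 \end{equation}
 To see this, let $T'$ be the number of $R$-blocks. By Step 1 and Doob's inequality, given the past at the start of a block, the probability of moving by more than $R$ within the next $m$ active times is at most $\frac12$. Every block in which this does not happen is the last one or contains more than $m$ active times. Thus, $\E T'\leq\frac12\E T'+1+\E T/m$, that is, $\E T'\leq\frac2m\E T+2$. Now, $T'$ is a counter for the martingale $(Z_{\si_j}/(R+1))_{j=0}^n$, whose terminal value is $Z_n/(R+1)$. After $l$ repetitions of this procedure, we get
 \[
  \E\|Z_n\|\leq(R+1)^l\big((2/m)^l\,\E T+4\big).
 \]
 The smallest $l\in\N_0$ with $(m/2)^l\geq\E T$ gives \eqref{counter}.

 \emph{Step 3.} Fix $r\in(p,q)$. Let $W$ be any dyadic martingale, of length $n$, and let $V(W):=\E\sum_i\|v_i\|^r$. The increments with $\|v_i\|>1$ contribute at most $V(W)$ to $\E\|W_n\|$. For $k\in\N_0$, those with $2^{-k-1}<\|v_i\|\leq2^{-k}$ form, after multiplication by $2^k$, a martingale with a counter of mean at most $2^{(k+1)r}V(W)$. By \eqref{counter},
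 \[
  \E\|W_n\|\leq V(W)+C\sum_{k\geq0}2^{-k}\big(1+2^{(k+1)r}V(W)\big)^{1/q}\leq C_0\big(1+V(W)\big).
 \]

 \emph{Step 4.} Let $f(x):=\sup\big(\E\|x+W_n\|-C_0V(W)\big)$, where $W$ runs through the dyadic martingales of all lengths $n$. Then, $f$ is convex, even, and $1$-Lipschitz with $\|x\|\leq f(x)\leq\|x\|+C_0$. Considering martingales with first step $\pm z$, we see that
 \[
  f(x+z)+f(x-z)\leq2f(x)+2C_0\|z\|^r.
 \]
 The Minkowski functional $|\cdot|$ of $\{f\leq f(0)+1\}$ is an equivalent norm, and convexity gives $|y|\leq\max\{1,f(y)-f(0)\}$. Let $|x|=1$, so that $f(x)=f(0)+1$, and let $g$ be a subgradient of $f$ at $x$. Then, $\|g\|\leq1\leq g(x)$. For $w\in\ker g$, we have $f(x-w)\geq f(x)$, and therefore $|x+w|\leq1+2C_0\|w\|^r$. Any $z$ with $\|z\|\leq\frac12$ can be written as $z=sx+w$ with $s:=g(z)/g(x)\in[-\frac12,\frac12]$, $w\in\ker g$, and $\|w\|\leq C\|z\|$. It follows that
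 \[
  |x\pm z|=(1\pm s)\Big|x\pm\frac w{1\pm s}\Big|\leq1\pm s+C\|z\|^r.
 \]
 Adding both estimates gives $|x+z|+|x-z|\leq2+C|z|^r$. For $\|z\|>\frac12$, this bound follows from the triangle inequality.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{thm:banach}
 Let $X\neq\{0\}$ be a real separable Banach space.
 \begin{enumerate}
  \item[a)] There is an admissible modulus with $\om(h)/h\to\infty$ as $h\searrow0$ if and only if $X$ is superreflexive.
  \item[b)] Let $\frac12<\theta<1$. Then, $h^\theta$ is admissible if and only if $X$ is $p$-smoothable for some $p>1/\theta$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 In both parts, sufficiency follows from Theorem \ref{thm:suff}, since $h^\theta$ satisfies \eqref{dinip} for $\theta p>1$. We turn to necessity.

 a) Let $\om$ be such a modulus. For $k\in\N$, put $h_k:=2^{-k/2}$, $s_k:=\om(h_k)/h_k\in[1,2^{k/2}]$, and $c_k:=2^ks_k$. Let $\mathcal C$ consist of the corresponding rate vectors with $J=\{k\}$. The sum in \eqref{levymod} equals $\min\{s_kh,\sqrt{2^{-k}s_kh}\}$. For $h\leq h_k$, the first term is at most $\om(h)$. For $h\in[h_k,1]$, the second is at most $h\leq\om(h)$. Hence, $\La(\mathcal C)$ has modulus $\om$, and Lemma \ref{lem:mart} gives $\ga_{\lfloor c_k\rfloor}\leq C2^k=Cc_k/s_k$. Since $s_k\to\infty$, Lemma \ref{lem:renorm} applies with $p=1$, and $X$ is superreflexive.

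 b) Let $h^\theta$ be admissible. By part a), $X$ is superreflexive and thus has finite cotype $s$. Put $c_k:=2^{k/\theta}$, and let $\mathcal C$ consist of the rate vectors $(c_1,\dots,c_n)$ with $n\in\N$. Splitting the sum in \eqref{levymod}, we bound it by
 \[
  h\sum_{2^{-k}\geq h^\theta}2^{k(\frac1\theta-1)}+\sqrt h\sum_{2^{-k}<h^\theta}2^{-k(1-\frac1{2\theta})}\leq C_\theta h^\theta.
 \]
 By Lemma \ref{lem:mart}, $\sum_{k\in\N}(2^{-k}\ga_{\lfloor c_k\rfloor})^s<\infty$. In particular, $c_k^{-\theta}\ga_{\lfloor c_k\rfloor}\to0$, and Lemma \ref{lem:renorm} applies with $p=1/\theta$.
\end{proof}

\begin{remark}
 Part b) shows that, for $\frac12<\theta<1$, the admissibility of $h^\theta$ is invariant under renorming, although (A2) is not. In combination with Remark \ref{rem:pair} c), we obtain, for every $\theta\in(0,1)$, that $h^\theta$ is admissible for all equivalent norms on $X$ if and only if $X$ is $p$-smoothable for some $p\in(1,2]$ with $p>1/\theta$.
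\end{remark}

\section{Further examples}\label{sec:ex}

\begin{example}[L\'evy processes on Lebesgue spaces]
 Let $1<p<2$, and let $X$ be $\ell^p$ or $L^p(0,1)$ with the usual norm. Let $\om$ be a modulus such that $\om(h)/h^\vartheta$ is nondecreasing for some $\vartheta>\frac12$. We claim that $\om$ is admissible if and only if \eqref{dinip} holds. Since $X$ is $p$-smoothable by Clarkson's inequality, only necessity has to be shown.

 Assume that \eqref{dinip} fails, and take the rates \eqref{rates} with $a=2$. If $\tau_k<h\leq1$, then $2^{-k}\leq\om(h)(\tau_k/h)^\vartheta$, so that $c_kh\leq h/\tau_k\leq(2^k\om(h))^{1/\vartheta}$. In particular, $\sum_k4^{-k}c_k<\infty$, and there is a symmetric pure jump L\'evy process $Z$ on $\R$ whose jumps of size $2^{-k}$ occur at rate $c_k$. For $\tau_{m+1}<h\leq\tau_m$, Lemma \ref{lem:rates} a) yields
 \[
  \E|Z_h|\leq\sum_{k\leq m}2^{-k}c_kh+\om(h)^{\frac1{2\vartheta}}\sum_{k>m}2^{-k(1-\frac1{2\vartheta})}\leq C\om(h).
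 \]
 Let $e_1,e_2,\ldots\in X$ be unit vectors with disjoint supports, and let $S_i$ be the transition semigroup of $(Z_te_i)_{t\geq0}$. This family satisfies (A1) and (A2) with $\ka=1$ and has modulus $\om$. For $u:=\|\cdot\|\wedge1$, $t>0$, and $n\in\N$,
 \begin{align*}
  (\SS(t)u)(0)&\geq\big(S_1(\tfrac tn)\cdots S_n(\tfrac tn)u\big)(0)\\
  &=\E\bigg[1\wedge\Big(\sum_{i=1}^n\big|Z_{it/n}-Z_{(i-1)t/n}\big|^p\Big)^{1/p}\bigg].
 \end{align*}
 As $n\to\infty$, the limit inferior of the inner sum is at least $\sum_{0<s\leq t}|Z_s-Z_{s-}|^p$. This is almost surely infinite, because $\sum_k2^{-kp}c_k=\infty$ by Lemma \ref{lem:rates} c). Hence, $(\SS(t)u)(0)=1$ for all $t>0$, whereas $u(0)=0$.
\end{example}

\begin{example}[Failure of the HJB equation]
 Let $M=\R\times\{0,1\}$ with the metric $|x-x'|+|y-y'|$ and $\ka=1$. Let $S_0$ and $S_1$ from \eqref{pair} act on the first variable, with generators $A_0$ and $A_1$. We add to both models a jump to the state $y=1$, say a default, with the same intensity $f(x):=|x|\wedge1$. That is, we set
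 \[
  (Ju)(x,y):=(1-f(x))u(x,y)+f(x)u(x,1)
 \]
 and let $T_\la$ be the strongly continuous semigroup generated by $B_\la:=A_\la+J-I$. The operator $J$ is Markovian with $\|Ju\|_\Lip\leq2\|u\|_\Lip$. The Dyson-Phillips series for $A_\la+J$ therefore shows that $(T_0,T_1)$ satisfies (A1) and (A2) with $\al=0$ and $\be=1$, and that $\|T_\la(h)-S_\la(h)\|\leq2h$.

 Let $\mathscr T$ be the envelope of $(T_0,T_1)$, $u_0(x,y):=y$, and $u(t):=\mathscr T(t)u_0$. As $(B_\la u_0)(x,y)=f(x)(1-y)\in[0,1]$, we have $u_0\leq u(h)\leq(u_0+h)\wedge1$. Consequently,
 \[
  S_\la(h)u(t)\leq T_\la(h)u(t)+2h\leq u(t+h)+2h\leq u(t)+3h.
 \]
 By Lemma \ref{lem:liouville}, $u(t)$ does not depend on $x$, so that $u(t)=1-c(t)+c(t)u_0$ for some $c(t)\in[0,1]$. The semigroup property gives $c(t+s)=c(t)c(s)$, and
 \[
  h\geq1-c(h)\geq(T_0(h)u_0)(1,0)=h+o(h)\quad\text{as }h\searrow0.
 \]
 Hence, $c(t)=e^{-t}$. The orbit $u$ is thus smooth in time and stays in the domains of both generators. Nevertheless, for all $t\geq0$ and $|x|<1$,
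 \[
  \big(u'(t)\big)(x,0)=e^{-t}>f(x)e^{-t}=\max_{\la\in\{0,1\}}\big(B_\la u(t)\big)(x,0).
 \]
 Both models agree that the default intensity is $f(x)$, but the envelope uses $\sup f$. In particular, $u_0$ satisfies the hypotheses of \cite[Proposition 4.2]{NR}, and the two equivalent statements of that proposition are both false. Without continuity of the envelope, its generator can thus be strictly larger than the supremum of the given generators.
\end{example}

\begin{thebibliography}{99}

\bibitem{BJLPS} S.~Bates, W.~B. Johnson, J.~Lindenstrauss, D.~Preiss, and G.~Schechtman, \emph{Affine approximation of Lipschitz functions and nonlinear quotients}, Geom. Funct. Anal. \textbf{9} (1999), 1092--1127.

\bibitem{BGPW} A.~Bendikov, A.~Grigor'yan, C.~Pittet, and W.~Woess, \emph{Isotropic Markov semigroups on ultra-metric spaces}, Russian Math. Surveys \textbf{69} (2014), 589--680.

\bibitem{BDKN} J.~Blessing, R.~Denk, M.~Kupper, and M.~Nendel, \emph{Convex monotone semigroups and their generators with respect to $\Gamma$-convergence}, arXiv:2202.08653.

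\bibitem{BJKL} J.~Blessing, L.~Jiang, M.~Kupper, and G.~Liang, \emph{Convergence rates for Chernoff-type approximations of convex monotone semigroups}, arXiv:2310.09830.

\bibitem{BK} J.~Blessing and M.~Kupper, \emph{Nonlinear semigroups built on generating families and their Lipschitz sets}, arXiv:2011.13664.

\bibitem{Chernoff} P.~R. Chernoff, \emph{Product formulas, nonlinear semigroups, and addition of unbounded operators}, Mem. Amer. Math. Soc. \textbf{140} (1974).

\bibitem{dkn} R.~Denk, M.~Kupper, and M.~Nendel, \emph{A semigroup approach to nonlinear L\'evy processes}, Stochastic Process. Appl. \textbf{130} (2020), 1616--1642.

\bibitem{dknLp} R.~Denk, M.~Kupper, and M.~Nendel, \emph{Convex semigroups on $L^p$-like spaces}, arXiv:1909.02281.

\bibitem{GNR} B.~Goldys, M.~Nendel, and M.~R\"ockner, \emph{Operator semigroups in the mixed topology and the infinitesimal description of Markov processes}, arXiv:2204.07484.

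\bibitem{Mei} T.~Mei, \emph{BMO is the intersection of two translates of dyadic BMO}, C. R. Math. Acad. Sci. Paris \textbf{336} (2003), 1003--1006.

\bibitem{MW} F.~M\"unch and R.~K. Wojciechowski, \emph{Ollivier Ricci curvature for general graph Laplacians: heat equation, Laplacian comparison, non-explosion and diameter bounds}, Adv. Math. \textbf{356} (2019), 106759.

\bibitem{NR} M.~Nendel and M.~R\"ockner, \emph{Upper envelopes of families of Feller semigroups and viscosity solutions to a class of nonlinear Cauchy problems}, SIAM J. Control Optim. \textbf{59} (2021), 4400--4428. Statement numbers refer to arXiv:1906.04430.

\bibitem{Nisio} M.~Nisio, \emph{On a non-linear semi-group attached to stochastic optimal control}, Publ. Res. Inst. Math. Sci. \textbf{12} (1976/77), 513--537.

\bibitem{Ollivier} Y.~Ollivier, \emph{Ricci curvature of Markov chains on metric spaces}, J. Funct. Anal. \textbf{256} (2009), 810--864.

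\bibitem{Pisier} G.~Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel J. Math. \textbf{20} (1975), 326--350.

\bibitem{Rock} R.~T. Rockafellar, \emph{Local boundedness of nonlinear, monotone operators}, Michigan Math. J. \textbf{16} (1969), 397--407.

\end{thebibliography}

\end{document}
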